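\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal trade-offs between objective and constraint samples\\
in stochastic optimization with functional constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic convex optimization with a possibly infinite family of functional constraints, when the objective and the constraints are both seen one random sample at a time. The known guarantees for stochastic subgradient projection methods grow with the variance $B^2$ of the gradient noise, even if the constraints make almost all of this noise irrelevant. We determine, up to universal constants, all pairs of numbers of objective samples and constraint samples that suffice for a given accuracy. Above two thresholds the two kinds of samples are exchangeable, and only the product of their numbers matters. Consequently, when the noise varies little over the feasible set, the optimal total number of samples grows like $B$ instead of $B^2$. For feasible sets that are symmetric about the origin a different law holds: the optimal total grows like $4^{\sqrt{\log_2 B}}$, up to a factor $\sqrt{\log B}$. The upper bounds are attained with Polyak feasibility steps and linear memory, without any description of the feasible set. The lower bounds hold for all randomized methods.
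\end{abstract}

\section{Introduction}
Many estimation problems ask to minimize an expected loss under a large family of convex constraints that encode sparsity, shape or robustness. When the projection onto the feasible set is out of reach, one can work with a single random constraint at a time. The stochastic subgradient projection method (SSP) of \citet{NecSin:22} does so. Each iteration spends one sample of the objective on a stochastic proximal subgradient step, and one sample of the constraints on a Polyak step. Its iteration bound is proportional to the second moment of the stochastic gradient, which is typically of the order of the dimension.

However, constraints are often imposed precisely to make most of the noise harmless. A component of the noise that is nearly constant on the feasible set, as a linear function, cannot affect the choice among feasible points. A method that can project benefits from this automatically. A method that sees only random constraints must spend constraint samples to discover which components are harmless. This paper determines the cost of that discovery.

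\medskip
\noindent\textit{Previous work}. Random feasibility steps go back to \citet{Pol:69,Pol:01}. They were combined with optimization steps in \citep{Ned:11,WanBer:16,PatNec:18,NedNec:19,NecSin:22}, and recently with parameter-free stepsizes in \citep{ChaNed:26}. For noise of variance $B^2$, diameter $R$ and accuracy $\epsilon$, the bounds in this line that cover stochastic convex objectives require at least of the order of $B^2R^2/\epsilon^2$ objective samples. This is unavoidable if only the variance is known \citep{NemYud:83}. Other works reduce the number of projections or constraint checks, but not the number of objective samples \citep{Mah:12,Cot:16}.

The gain from a small feasible set is well studied when the set is known. Mirror descent obtains it from a distance-generating function designed for the set \citep{NemJud:09,TalTha:14,CheLev:19}. For least squares, exact Euclidean projections give rates in terms of Gaussian widths \citep{OymRec:18}. \citet{ChaJor:13} trade data against the cost of projecting onto explicit relaxations of the set, and \citet{Mar:25} exploit isotropic noise on a Euclidean ball. None of these results covers a feasible set that is accessible only through constraint values and subgradients. We know of no earlier lower bound that couples the two kinds of samples in this setting.

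\medskip
\noindent\textit{Contributions}. Let $G$ bound the subgradients of the expected objective, let $W$ bound the variation of the noise over the feasible set, and let $\kappa$ be the regularity constant of the constraints. Precise definitions are in Section~\ref{sec:prob}. Put
\begin{equation}\label{eq:par}
T_0=\frac{G^2R^2}{\epsilon^2},\qquad \nu=\frac{B^2}{G^2},\qquad \omega=\frac{W^2}{\epsilon^2},\qquad N_0=\nu T_0,\qquad Q_0=\kappa T_0 .
\end{equation}
Our first result (Theorems~\ref{th:upgen} and \ref{th:lowgen}) is a complete description of the complexity. For $\kappa\ge8$, accuracy $\epsilon$ can be reached with $N$ objective samples and $Q$ constraint samples if and only if, up to universal constants,
\begin{equation}\label{eq:region}
N\gtrsim T_0\,(1+\min\{\omega,\nu\}),\qquad Q\gtrsim Q_0,\qquad NQ\gtrsim N_0Q_0 .
\end{equation}
The last inequality describes a hyperbola through the classical point $(N_0,Q_0)$. It is necessary however small $W>0$ is. For large $B$ the optimal value of $N+Q$ is therefore of order $\sqrt\kappa\,BGR^2/\epsilon^2$.

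Our second result (Theorems~\ref{th:upsym} and \ref{th:lowsym}) concerns feasible sets that are symmetric about the origin, such as intersections of norm balls. There the hyperbola is replaced by the family of points
\begin{equation}\label{eq:regionsym}
N\approx 4^{\ell}\,\omega T_0,\qquad Q\approx Q_0\,(N_0/N)^{1/\ell},\qquad \ell=1,2,\dots
\end{equation}
The upper and lower bounds agree up to constants in $N$ and a factor $O(\ell)$ in $Q$. With the other parameters fixed, the optimal value of $N+Q$ grows like $4^{\sqrt{\log_2 (B/G)}}$, up to a factor $\sqrt{\log(B/G)}$. So the dependence on the noise is smaller than every power of $B$ and larger than every power of $\log B$.

The method behind \eqref{eq:region} reuses a minibatch in an inner loop, as in gradient sliding \citep{Lan:16}. The new ingredients are a recursive filter, which removes noise from a gradient by feasibility steps, and a class of convex sets, called ladders, which yields all the lower bounds in \eqref{eq:region} and \eqref{eq:regionsym}. We combine ladders with two established techniques: hiding directions by a random rotation \citep{NemYud:83,WooSre:16,CarDuc:20}, and revealing them only on rare events \citep{Arj:23}.

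\medskip
\noindent\textit{Content}. Section~\ref{sec:prob} states the problem and the oracle model. Section~\ref{sec:alg} gives the algorithm and its analysis, and Section~\ref{sec:low} proves the lower bounds. Section~\ref{sec:ex} applies the results to sparse classification.

\section{Problem formulation and assumptions}\label{sec:prob}
We consider the problem
\begin{equation}\label{eq:prob}
F^*=\min_{x\in\Y}\;F(x)\quad\text{subject to}\quad h(x,\xi)\le0\quad\forall\xi\in\Omega ,
\end{equation}
where $F$ and all $h(\cdot,\xi)$ are finite convex functions on $\R^n$. The set $\Y$ is closed and convex, has diameter at most $R$, and is easy to project on. The feasible set $\X\subseteq\Y$ is nonempty, and $x^*$ is a solution. Norms are Euclidean unless stated otherwise, and $\Pi$ denotes the projection.

A method knows $\Y$ and the constants below. An \emph{objective sample} at $x\in\Y$ returns a random vector $\nabla F(x,\zeta)$. A \emph{constraint sample} at $x\in\Y$ returns $h(x,\xi)$ and a subgradient $\nabla h(x,\xi)$. Every sample uses a fresh independent index, $\zeta\sim\mathbf P_1$ or $\xi\sim\mathbf P_2$. The method may be randomized, may compute anything between samples, and returns a point $\hat x\in\Y$. A composite objective $\E[f(x,\zeta)+g(x,\zeta)]$ fits this model by sampling a subgradient of the sum.

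\begin{assumption}\label{as:1}
For every $x\in\Y$ we have $\nabla F(x,\zeta)=\nabla F(x)+e(x,\zeta)$, where $\nabla F(x)\in\partial F(x)$ and
\[ \|\nabla F(x)\|\le G,\qquad \E[e(x,\zeta)]=0,\qquad \E\|e(x,\zeta)\|^2\le B^2 . \]
\end{assumption}

This is the stochastic bounded gradient condition of \citet{NecSin:22} with $L=0$, with the mean and the variance kept apart. To measure the part of the noise that matters, we use the seminorm
\[ \|y\|_\X=\max_{x,x'\in\X}\ip{y}{x-x'} . \]

\begin{assumption}\label{as:2}
There is $W>0$ such that, for all $x\in\Y$, all $b\ge1$ and independent $\zeta_1,\dots,\zeta_b$,
\[ \E\Big\|\frac1b\sum_{i=1}^b e(x,\zeta_i)\Big\|_\X\le\frac{W}{\sqrt b}. \]
\end{assumption}

\noindent\textbf{Example 1} [No information beyond the variance]: Assumption~\ref{as:1} implies Assumption~\ref{as:2} for any $W\ge BR$. So Assumption~\ref{as:2} excludes no problem. It only introduces a second parameter.

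\medskip
\noindent\textbf{Example 2} [Lipschitz losses with Gaussian features]: Suppose $\nabla F(x,\zeta)=\varphi\,a$, where $a\sim N(0,I_n)$ and the scalar $\varphi\in[-1,1]$ may depend on $x$, on $a$ and on a label. The hinge, logistic and absolute losses have this form. Then we can take $G=1$ and $B^2=n$. Symmetrization and the contraction principle \citep[Lemma 6.3 and Theorem 4.4]{LedTal:91} give $W=2\,\E\|a\|_\X=4w(\X)$, where $w(\X)=\E\max_{x\in\X}\ip ax$ is the Gaussian width. If $\X$ lies in the unit $\ell_1$ ball, then $w(\X)\le\sqrt{2\ln(2n)}$.

\medskip
On the constraints we impose the two conditions used by \citet{NecSin:22}.

\begin{assumption}\label{as:3}
There are $B_h,c>0$ and $\kappa\ge\max\{1,cB_h^2\}$ such that, for all $x\in\Y$ and $\xi\in\Omega$,
\[ \|\nabla h(x,\xi)\|\le B_h,\qquad \dist^2(x,\X)\le c\,\E\big[(h(x,\xi))_+^2\big]. \]
\end{assumption}

We measure optimality and feasibility together by
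\[ \err(x)=|F(x)-F^*|+G\dist(x,\X). \]
Throughout, $0<\epsilon\le GR/20$, and we use the notation \eqref{eq:par}. The pair $(N,Q)$ is \emph{achievable} if, in every dimension and for every $\Y$, some method with at most $N$ objective samples and $Q$ constraint samples guarantees $\E[\err(\hat x)]\le\epsilon$ under Assumptions~\ref{as:1}--\ref{as:3}. It is \emph{achievable for symmetric sets} if this guarantee is required only when $\X=-\X$. The symbols $C$ and $c_0$ denote positive universal constants, which may change between statements.

\section{Stochastic subgradient projection algorithm with filtering}\label{sec:alg}
The basic routine applies SSP to the function $\frac12\|\cdot-w\|^2$. It uses no objective samples. We set $0/0=0$.

\begin{center}
\fbox{\parbox{13.5cm}{
\textbf{Algorithm 1 (approximate projection $\cS_J(w)$)}:\\
Given $w\in\R^n$, set $u_0=\Pi_\Y(w)$. For $j=0,\dots,J-1$, sample $\xi_j\sim\mathbf P_2$ and compute
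\begin{align*}
u_j'&=\Pi_\Y\Big(u_j-\frac{(h(u_j,\xi_j))_+}{\|\nabla h(u_j,\xi_j)\|^2}\nabla h(u_j,\xi_j)\Big),\\
u_{j+1}&=\Pi_\Y\big((1-\gamma_j)u_j'+\gamma_jw\big),\qquad \gamma_j=2/(j+2).
\end{align*}
Return $\cS_J(w)=u_J$.}}
\end{center}

The main algorithm calls this routine in two ways: to filter a minibatch gradient, and to take the step.

\begin{center}
\fbox{\parbox{13.5cm}{
\textbf{Algorithm 2 (SSP with filtering)}:\\
Choose $x_0\in\Y$, integers $b,\ell,J\ge1$ and a number $q\ge4$. Set $T=\lceil49T_0\rceil$,\\
$\alpha=R/(G\sqrt T)$, $\tau_l=\alpha q^{\,l-\ell}$ and $x_1=\cS_{\lceil8\kappa T\rceil}(x_0)$. For $k=1,\dots,T$ compute
\begin{align*}
y_k^0&=\text{the average of $b$ objective samples at $x_k$},\\
y_k^l&=\tau_l^{-1}\,\cS_J(\tau_l\,y_k^{l-1}),\qquad l=1,\dots,\ell-1,\\
x_{k+1}&=\cS_J(x_k-\alpha y_k^{\ell-1}).
\end{align*}
Return $\hat x=\frac1T\sum_{k=1}^Tx_k$.}}
\end{center}

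For $\ell=1$ there is no filtering and $q$ plays no role. The algorithm stores $O(1)$ vectors. Its sample counts and its stepsize satisfy
\begin{equation}\label{eq:count}
N=bT,\qquad Q=\lceil8\kappa T\rceil+\ell JT,\qquad \epsilon/8\le\alpha G^2\le\epsilon/7 .
\end{equation}

The exact projection $u=\Pi_\X(w)$ satisfies $\|u-x\|^2\le\|w-x\|^2-\dist^2(w,\X)$ for all $x\in\X$. We measure the failure of this inequality by
\[ \Psi_w(u)=\max_{x\in\X}\big\{\|u-x\|^2-\|w-x\|^2\big\}+\dist^2(w,\X). \]
The choice $x=\Pi_\X(w)$ shows that $\Psi_w(u)\ge\dist^2(u,\X)$.

\begin{lemma}\label{lem:inner}
Under Assumption~\ref{as:3}, for all $w\in\R^n$ and $J\ge1$,
\[ \E\big[\Psi_w(\cS_J(w))\big]\le\frac{8\kappa}{J}\dist^2(w,\X). \]
\end{lemma}

\begin{proof}
Let $D=\dist(w,\X)$, $d_j=\dist(u_j,\X)$ and $\Delta_j=(h(u_j,\xi_j))_+^2/B_h^2$. The standard property of the Polyak step \citep[Lemma 6]{NecSin:22} is
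\[ \|u_j'-x\|^2\le\|u_j-x\|^2-\Delta_j\qquad\forall x\in\X . \]
In particular $\dist(u_j',\X)\le d_j$, and so $\|u_j'-w\|^2\ge(D-d_j)_+^2\ge D^2-2Dd_j$. For $x\in\X$, nonexpansiveness of $\Pi_\Y$ gives
\[ \|u_{j+1}-x\|^2\le(1-\gamma_j)\|u_j'-x\|^2+\gamma_j\|w-x\|^2-\gamma_j(1-\gamma_j)\|u_j'-w\|^2 . \]
Subtracting $\|w-x\|^2$, maximizing over $x$ and adding $D^2$, we obtain
\[ \Psi_w(u_{j+1})\le(1-\gamma_j)\Psi_w(u_j)+\gamma_j^2D^2+(1-\gamma_j)(2\gamma_jDd_j-\Delta_j). \]
Assumption~\ref{as:3} gives $\E[\Delta_j\mid u_j]\ge d_j^2/\kappa$, and $2\gamma_jDd_j-d_j^2/\kappa\le\kappa\gamma_j^2D^2$. Hence
\[ \E\Psi_w(u_{j+1})\le(1-\gamma_j)\,\E\Psi_w(u_j)+(\kappa+1)\gamma_j^2D^2 . \]
Since $\gamma_0=1$ and $(j+1)(j+3)\le(j+2)^2$, induction yields $\E\Psi_w(u_j)\le4(\kappa+1)D^2/(j+2)$ for $j\ge1$.
\end{proof}

The next lemma separates the two roles of the noise. Its Euclidean norm determines the number of constraint samples, while the accuracy depends on its seminorm $\|\cdot\|_\X$.

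\begin{lemma}\label{lem:outer}
Let Assumptions~\ref{as:1} and \ref{as:3} hold, and write $y_k=y_k^{\ell-1}$. Suppose that, for all $k$,
\[ \E\|y_k-\nabla F(x_k)\|_\X\le\rho,\qquad \E\|y_k\|^2\le\Gamma^2,\qquad\text{where }\Gamma\ge G\text{ and }J\ge32\kappa\Gamma^2/G^2 . \]
Then $\E[\err(\hat x)]\le\frac92\alpha G^2+\rho$. If $\ell=1$, this also holds with $\rho$ replaced by $\alpha B^2/(2b)$.
\end{lemma}

\begin{proof}
Let $w_k=x_k-\alpha y_k$ and $p_k=\Pi_\X(w_k)$. By Lemma~\ref{lem:inner}, $\E\dist^2(x_1,\X)\le R^2/T=\alpha^2G^2$. If $\E\dist^2(x_k,\X)\le\alpha^2G^2$, the same lemma gives
\begin{equation}\label{eq:psi}
\E\Psi_{w_k}(x_{k+1})\le\frac{G^2}{4\Gamma^2}\,\big(2\alpha^2G^2+2\alpha^2\Gamma^2\big)\le\alpha^2G^2 .
\end{equation}
By induction, \eqref{eq:psi} and $\E\dist^2(x_k,\X)\le\alpha^2G^2$ hold for all $k$. The definition of $\Psi$ gives
\[ \|x_{k+1}-x^*\|^2\le\|w_k-x^*\|^2-\|w_k-p_k\|^2+\Psi_{w_k}(x_{k+1}), \]
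and expanding the squares gives
\begin{equation}\label{eq:ident}
\|w_k-x^*\|^2-\|w_k-p_k\|^2=\|x_k-x^*\|^2-\|x_k-p_k\|^2-2\alpha\ip{y_k}{p_k-x^*}.
\end{equation}
Both $p_k$ and $x^*$ are feasible, so by convexity
\[ \ip{y_k}{p_k-x^*}\ge F(x_k)-F^*-G\|x_k-p_k\|-\|y_k-\nabla F(x_k)\|_\X . \]
Using $2\alpha Gt-t^2\le\alpha^2G^2$ and \eqref{eq:psi}, we arrive at
\begin{equation}\label{eq:rec}
\E\|x_{k+1}-x^*\|^2\le\E\|x_k-x^*\|^2-2\alpha\,\E[F(x_k)-F^*]+2\alpha^2G^2+2\alpha\rho .
\end{equation}
The right side of \eqref{eq:ident} is also at most $\|x_k-x^*\|^2-2\alpha\ip{y_k}{x_k-x^*}+\alpha^2\|y_k\|^2$. For $\ell=1$ the vector $y_k$ is unbiased and $\E\|y_k\|^2\le G^2+B^2/b$, so \eqref{eq:rec} also holds with $\rho=\alpha B^2/(2b)$.

Summing \eqref{eq:rec} and using $R^2/(\alpha T)=\alpha G^2$, we get $\E[F(\hat x)-F^*]\le\frac32\alpha G^2+\rho$. Convexity of the distance gives $\E\dist(\hat x,\X)\le\alpha G$. Finally, $F(x)-F^*\ge-G\dist(x,\X)$ on $\Y$, and therefore $\err(x)\le F(x)-F^*+3G\dist(x,\X)$.
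\end{proof}

\subsection{Convergence analysis: general feasible set}

\begin{theorem}\label{th:upgen}
Let Assumptions~\ref{as:1}--\ref{as:3} hold. Algorithm 2 with $\ell=1$, $b\ge\min\{64\omega,\nu\}$ and $J=\lceil32\kappa(1+\nu/b)\rceil$ satisfies $\E[\err(\hat x)]\le\epsilon$. Consequently, $(N,Q)$ is achievable whenever
\[ N\ge CT_0(1+\min\{\omega,\nu\}),\qquad Q\ge CQ_0,\qquad NQ\ge CN_0Q_0 . \]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:outer} with $\Gamma^2=G^2(1+\nu/b)$. If $b\ge64\omega$, take $\rho=W/\sqrt b\le\epsilon/8$. If $b\ge\nu$, take $\rho=\alpha B^2/(2b)\le\alpha G^2/2$. In both cases \eqref{eq:count} shows that the error is at most $\epsilon$. For the last claim take $b=\lfloor N/T\rfloor$. The number of constraint samples is then $O(\kappa T(1+\nu/b))=O(Q_0+N_0Q_0/N)$.
\end{proof}

\subsection{Convergence analysis: symmetric feasible set}
Lemma~\ref{lem:inner} bounds from above, on $\X$, the linear function given by the discarded vector $w-\cS_J(w)$. When $\X=-\X$, this bound is two-sided. So the routine can shorten a noisy gradient while changing it little on $\X$.

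\begin{lemma}\label{lem:filter}
Let Assumption~\ref{as:3} hold and $\X=-\X$. Let $y,g\in\R^n$ with $\|g\|\le G$, let $\tau>0$, and put $y'=\tau^{-1}\cS_J(\tau y)$. Then
\[ \E\big[\|y'-g\|_\X+\tau\|y'\|^2\big]\le2\|y-g\|_\X+\frac{8\kappa}{J}\,\tau\|y\|^2+\tau G^2 . \]
\end{lemma}

\begin{proof}
Let $w=\tau y$ and $u=\tau y'$. By symmetry $\|v\|_\X=2\max_{x\in\X}\ip vx$ for every $v$. Hence
\[ \Psi_w(u)=\|u\|^2+\|w-u\|_\X-\big(\|w\|^2-\dist^2(w,\X)\big). \]
The term in parentheses equals
\[ \max_{x\in\X}\big\{2\tau\ip{y-g}{x}+2\tau\ip gx-\|x\|^2\big\}\le\tau\|y-g\|_\X+\tau^2G^2 . \]
Also $\dist(w,\X)\le\tau\|y\|$, since $0\in\X$. Lemma~\ref{lem:inner}, divided by $\tau$, now gives
\[ \E\big[\|y-y'\|_\X+\tau\|y'\|^2\big]\le\|y-g\|_\X+\frac{8\kappa}{J}\,\tau\|y\|^2+\tau G^2 , \]
and the triangle inequality finishes the proof.
\end{proof}

\begin{theorem}\label{th:upsym}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, let $\X=-\X$ and $\ell\ge1$. Algorithm 2 with
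\[ b\ge16\cdot4^\ell\omega,\qquad q=4(1+\nu/b)^{1/\ell},\qquad J=\lceil64\kappa q\rceil \]
satisfies $\E[\err(\hat x)]\le\epsilon$. Consequently, $(N,Q)$ is achievable for symmetric sets whenever
\[ N\ge CT_0(1+4^\ell\omega),\qquad Q\ge C\ell\,Q_0\big(1+(N_0/N)^{1/\ell}\big). \]
\end{theorem}

\begin{proof}
Fix $k$ and put $S_l=\E\big[\|y_k^l-\nabla F(x_k)\|_\X+\tau_l\|y_k^l\|^2\big]$. Since $\tau_l=q\tau_{l-1}$ and $8\kappa q/J\le2$, Lemma~\ref{lem:filter} gives $S_l\le2S_{l-1}+\tau_lG^2$. As $q\ge4$, unrolling this recursion yields
\[ S_{\ell-1}\le2^{\ell-1}S_0+2\tau_{\ell-1}G^2\le2^{\ell-1}S_0+\tfrac12\alpha G^2 . \]
By Assumptions~\ref{as:1} and \ref{as:2}, $S_0\le W/\sqrt b+\alpha q^{-\ell}G^2(1+\nu/b)$. The choices of $b$ and $q$ therefore give
\[ 2^{\ell-1}S_0\le\epsilon/8+\tfrac12\alpha G^2\le\tfrac32\alpha G^2 . \]
Thus $S_{\ell-1}\le2\alpha G^2$. Since $\tau_{\ell-1}=\alpha/q$, Lemma~\ref{lem:outer} applies with $\rho=2\alpha G^2$ and $\Gamma^2=2qG^2$. The error is at most $\frac{13}2\alpha G^2\le\epsilon$. The last claim follows from \eqref{eq:count} with $b=\lfloor N/T\rfloor$.
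\end{proof}

Each filtering level doubles the bound on the seminorm of the noise, which costs a factor $4$ in the batch size. Theorem~\ref{th:lowsym} shows that no method avoids this factor.

\section{Lower complexity bounds}\label{sec:low}
Let $V=V_0\oplus\dots\oplus V_K$, $K\ge1$, be an orthogonal sum of Euclidean spaces. For $z=(z_0,\dots,z_K)\in V$ write $P_kz=(z_0,\dots,z_k,0,\dots,0)$.

\begin{definition}
A closed convex set $\Z\subseteq V$ containing $0$ is a \emph{ladder} if, for every $z\in\Z$ and $k<K$, there is $z'\in\Z$ with $P_kz'=z'$ and $\|P_kz-z'\|\le\|z_{k+1}\|$.
\end{definition}

Thus the next component alone controls the cost of making a truncated point feasible. The following lemma turns this property into a regular constraint function that discloses one component at a time.

\begin{lemma}\label{lem:ladder}
Let $\Z$ be a ladder, $\delta>0$ and $\eta=\delta/(4K)$. There is a convex $\sqrt2$-Lipschitz function $\phi:V\to[0,\infty)$, with zero set $\Z_\delta$, such that:
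\begin{enumerate}
\item[(i)] $\Z\subseteq\Z_\delta$, every point of $\Z_\delta$ is within $2\delta$ of $\Z$, and $\dist(x,\Z_\delta)\le2\phi(x)$ for all $x$. If $\Z$ is symmetric, so is $\Z_\delta$.
\item[(ii)] $\phi$ vanishes in a neighborhood of every $x$ with $\|x\|\le\eta$.
\item[(iii)] For each $k<K$ there is a nonnegative convex function $\phi_k$, depending only on $P_{k+1}x$, that agrees with $\phi$ in a neighborhood of every $x$ with $\|x-P_kx\|\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\psi_K=\dist(\cdot,\Z)$ and, for $k<K$,
\[ \psi_k(x)=\inf_{z\in\Z}\big\{\|P_k(x-z)\|+\|x_{k+1}-z_{k+1}\|\big\}. \]
These functions are convex, $\sqrt2$-Lipschitz and zero on $\Z$. They are even if $\Z$ is symmetric. Define
\[ \tilde\phi=\max_{0\le j\le K}\{\psi_j-\delta(1+j/K)\},\qquad \phi=(\tilde\phi)_+,\qquad \phi_k=\Big(\max_{0\le j\le k}\{\psi_j-\delta(1+j/K)\}\Big)_+ . \]
The piece $j=K$ gives $\dist(x,\Z)\le\phi(x)+2\delta$. Suppose $\phi(x)=t>0$ and let $z=\Pi_\Z(x)$. Since $\tilde\phi(z)=-\delta$, convexity shows that $x+\frac t{t+\delta}(z-x)\in\Z_\delta$. Hence $\dist(x,\Z_\delta)\le t(t+2\delta)/(t+\delta)\le2t$, which proves (i). Claim (ii) follows from $\psi_j(x)\le\sqrt2\|x\|$.

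For (iii), first let $x=P_kx$, and let $d$ be the distance from $x$ to $\{z'\in\Z:P_kz'=z'\}$. Testing such points $z'$ gives $\psi_j(x)\le d$ for all $j\ge k$. For every $z\in\Z$, the ladder property gives $d\le\|P_k(x-z)\|+\|z_{k+1}\|$, so $d\le\psi_k(x)$. Thus $\psi_j(x)\le\psi_k(x)$ for $j>k$. If only $\|x-P_kx\|\le\eta$, it follows that
\[ \psi_j(x)\le\psi_k(x)+2\sqrt2\,\eta<\psi_k(x)+\delta/K\qquad\forall j>k . \]
So near $x$ all pieces $j>k$ of $\tilde\phi$ lie strictly below piece $k$.
\end{proof}

We now build hard problems from a ladder. The true gradient will point along a direction in the last component. A typical objective sample will instead show a long vector in the first component, which is almost the same linear function on the feasible set. In this section $M=\lfloor T_0/400\rfloor$, so that $M\ge\max\{1,T_0/800\}$.

\begin{proposition}\label{prop:master}
Let $\kappa\ge8$, let $\Z$ be a ladder, and let $u\in V_0$ and $v\in V_K$ be unit vectors. Suppose that
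\[ |\ip{\Lambda u-v}{z}|\le r\qquad\forall z\in\Z \]
for some $\Lambda,r\ge0$, and that some $z^\star\in\Z$ has $\ip v{z^\star}=1$ and $\|z^\star\|\le2$. Let the real number $b\ge1$ satisfy
\begin{equation}\label{eq:bcond}
(1+\Lambda^2)(b-1)\le\nu,\qquad 100\,r^2(b-1)<\omega .
\end{equation}
If $(N,Q)$ is achievable, then $N>bM/8$ or $Q>\kappa KM/64$. If $\Z=-\Z$, it suffices that $(N,Q)$ be achievable for symmetric sets.
\end{proposition}

\begin{proof}
Suppose that $N\le bM/8$ and $Q\le\kappa KM/64$. We choose $\delta$ small and then the dimension $n$ large.

\smallskip
\emph{Step 1: the constraints.} Put $\gamma=5\epsilon/G$, and let $\phi$ and $\eta$ come from Lemma~\ref{lem:ladder} applied to the ladder $\gamma\Z$. We call the $M$ factors of $V^M$ blocks. Let $U:V^M\to\R^n$ be a uniformly random linear isometry, and let $u_t,v_t\in\R^n$ be the images of the copies of $u,v$ in block $t$. Let $\Y$ be the ball of radius $R/2$ centered at $0$, and define
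\[ H(z^1,\dots,z^M)=\Big(\sum_{t=1}^M\phi(z^t)^2\Big)^{1/2},\qquad h(x,\xi)=\xi\,H(U^Tx), \]
where $\xi\in\{0,1\}$ equals $1$ with probability $8/\kappa$. The oracle returns the subgradient of least norm. The function $H$ is convex and $\sqrt2$-Lipschitz.

The closed convex set $\{x:H(U^Tx)=0\}$ contains $0$, so projecting onto it does not increase the norm. Hence $\dist(x,\X)\le2H(U^Tx)$ on $\Y$, by Lemma~\ref{lem:ladder}(i). Assumption~\ref{as:3} holds with $B_h^2=2$ and $c=\kappa/2$. If $\Z$ is symmetric, so is $\X$.

\smallskip
\emph{Step 2: the objective.} Let
\[ F(x)=G\max_{1\le t\le M}\{-\ip{v_t}{x}-3t\eta\}, \]
and let $t(x)$ be the least maximizing index. The point $U(\gamma z^\star,\dots,\gamma z^\star)$ has norm at most $2\gamma\sqrt M\le R/2$. It is therefore feasible, and $F^*\le-G\gamma$. An objective sample at $x$ returns
\[ -G\big(v_t+\chi\,(\Lambda u_t-v_t)\big),\qquad t=t(x), \]
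where $\chi=1$ with probability $1-1/b$ and $\chi=1-b$ otherwise. We call the second outcome \emph{rare}. Then $\E\chi=0$ and $\E\chi^2=b-1$, so the first inequality in \eqref{eq:bcond} gives Assumption~\ref{as:1}. Moreover,
\[ G\|\Lambda u_t-v_t\|_\X\le10\,r\epsilon+4G\delta\sqrt{1+\Lambda^2}. \]
The average of $m$ copies of $\chi$ has mean absolute value at most $\sqrt{(b-1)/m}$. So the second inequality in \eqref{eq:bcond} gives Assumption~\ref{as:2} for small $\delta$.

\smallskip
\emph{Step 3: the revealed subspace.} We attach to a run a state $(t,k)$ with $0\le k<K$, initially $(1,0)$. Its \emph{revealed subspace} $S\subseteq V^M$ consists of blocks $1,\dots,t-1$ and of the components $V_0,\dots,V_k$ of block $t$. A rare objective sample moves the state to $(t+1,0)$. A constraint sample with $\xi=1$ moves it to $(t,k+1)$, or to $(t+1,0)$ if $k+1=K$. Other samples leave it unchanged. We stop the run if $t$ reaches $M+1$.

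Call $x$ \emph{blind} if the component of $U^Tx$ orthogonal to $S$ has norm at most $\eta$. For a blind $x$ we have $t(x)\le t$, since the offsets in $F$ differ by $3\eta$. A nonrare objective sample returns $-G\Lambda u_{t(x)}$, and a rare one involves only block $t(x)$. By Lemma~\ref{lem:ladder}(ii) and (iii), near $U^Tx$ the function $H$ agrees with
\[ H_{t,k}(z)=\Big(\sum_{i<t}\phi(z^i)^2+\phi_k(z^t)^2\Big)^{1/2}. \]
Thus the answer at a blind point is determined by $x$, by the oracle's coin, by the index $t(x)$ in the case of an objective sample, and by the restriction of $U$ to the subspace revealed after that sample.

\smallskip
\emph{Step 4: all points are blind.} Fix the internal randomness of the method and the two sequences of coins. For $\iota\in\{1,\dots,M\}^N$ consider a simulated run. In it, the $i$th objective sample uses the index $\min\{\iota_i,t\}$ in place of $t(x)$, and constraint samples use $H_{t,k}$ in place of $H$.

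In a simulated run, the current state and the next query, or the output, are determined by the restriction of $U$ to the current $S$. Given this restriction, $U$ maps $S^\perp$ by a uniformly random isometry into $(US)^\perp$. Let $d=\dim V^M$. Applying concentration on the sphere to each vector of an orthonormal basis of $S^\perp$, we see that the next point fails to be blind with probability at most
\[ 2d\exp\big(-2(n-d)\eta^2/(dR^2)\big). \]
There are $M^N$ simulated runs, each with at most $N+Q+1$ points. For large $n$, with probability at least $7/8$ all their points are blind. On this event, Step 3 and induction on the number of samples show that the true run is the simulated run whose sequence $\iota$ lists the true indices $t(x)$. So all its points are blind.

\smallskip
\emph{Step 5: conclusion.} Let $n_1$ count the rare outcomes among the first $N$ objective coins, and let $n_2$ count the ones among the first $Q$ constraint coins. Stopping requires $n_1+n_2/K\ge M$, while
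\[ \E[n_1+n_2/K]=\frac Nb+\frac{8Q}{\kappa K}\le\frac M4 . \]
By Markov's inequality and Step 4, with probability at least $5/8$ the run is not stopped and $\hat x$ is blind. The last component of block $M$ is then unrevealed, so $\ip{v_M}{\hat x}\le\eta$. For small $\delta$ this gives
\[ \err(\hat x)\ge F(\hat x)-F^*\ge G\big(\gamma-(3M+1)\eta\big)\ge G\gamma/2 . \]
Hence $\E[\err(\hat x)]\ge25\epsilon/16$ on average over $U$, and so for some fixed $U$. This contradicts achievability.
\end{proof}

\subsection{General feasible set}

\begin{theorem}\label{th:lowgen}
Let $\kappa\ge8$. If $(N,Q)$ is achievable, then
\[ N\ge c_0T_0(1+\min\{\omega,\nu\}),\qquad Q\ge c_0Q_0,\qquad NQ\ge c_0N_0Q_0 . \]
The first two inequalities also hold if $(N,Q)$ is achievable for symmetric sets.
\end{theorem}

\begin{proof}
\emph{First inequality.} Take $V_k=\R$ for all $k$, and the symmetric ladder $\Z=\{0\}^K\times[-1,1]$, with $\Lambda=0$ and $r=1$. Then \eqref{eq:bcond} holds for $b=1+\min\{\nu,\omega/101\}$. Choosing $K>64Q/(\kappa M)$ in Proposition~\ref{prop:master} gives $N>bM/8$. In particular, $N>M/8$.

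\smallskip
\emph{Second inequality.} Take $K=M$, $V_k=\R$ and the symmetric set
\[ \Z=\{z:\ |z_0-z_j|\le\tfrac12,\ \ |z_j|\le1\ \text{ for }1\le j\le K\}. \]
Given $z\in\Z$ and $k<K$, clip the first coordinate of $P_kz$ to $[-\frac12,\frac12]$. This moves it by at most $|z_{k+1}|$. The result lies in $\Z$, because $z_0>\frac12$ forces all $z_j\in[0,1]$, and symmetrically. So $\Z$ is a ladder.

Use the construction of Proposition~\ref{prop:master} with a single block, but with exact gradients of the linear objective $F(x)=-G\,(U^Tx)_0$. Objective samples then involve only $V_0$ and never change the state. The point $\gamma U(1,\dots,1)$ is feasible, so $F^*\le-G\gamma$. If $Q\le\kappa M/32$, Steps 3--5 show that, with probability at least $5/8$, the vector $z=U^T\hat x$ has $|z_K|\le\eta$. In that case, for small $\delta$,
\[ \frac{\err(\hat x)}G\ge(\gamma-z_0)_++\frac{(z_0-\eta-\gamma/2)_+}{\sqrt2}-2\delta\ge\frac{\gamma/2-\eta}{\sqrt2}-2\delta\ge\frac\gamma3 . \]
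Then $\E[\err(\hat x)]\ge25\epsilon/24$, a contradiction. Hence $Q>\kappa M/32$.

\smallskip
\emph{Third inequality.} Put $b=8N/M>1$. If $\nu<2b$, then $N>\nu M/16$, and the claim follows from the second inequality. Otherwise let $K=\lfloor\nu/(2b)\rfloor\ge\nu/(4b)$, and consider the cone
\[ \Z=\big\{(a,p_1,\dots,p_K,s):\ s=\sqrt K\,a,\ \ p_j\ge a\ge0\ \text{ for }1\le j\le K\big\}. \]
Here $V_0$ carries $a$, the space $V_j$ carries $p_j$, and $V_K$ also carries $s$. For $z\in\Z$ and $k<K$, replacing $a$ by $0$ in $P_kz$ gives a point of $\Z$ at distance $a\le p_{k+1}$. So $\Z$ is a ladder.

Let $u$ and $v$ be the coordinate vectors of $a$ and $s$, and take $\Lambda=\sqrt K$ and $r=0$. The point with $s=1$ and $a=p_j=K^{-1/2}$ has squared norm at most $3$. Condition \eqref{eq:bcond} holds, since $(1+K)b\le\nu$. As $N=bM/8$, Proposition~\ref{prop:master} gives
\[ Q>\frac{\kappa KM}{64}\ge\frac{\kappa\nu M^2}{2048\,N}. \qedhere \]
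\end{proof}

Theorems~\ref{th:upgen} and \ref{th:lowgen} together prove \eqref{eq:region}.

\subsection{Symmetric feasible set}
The cone above relies on one-sided inequalities, and Theorem~\ref{th:upsym} shows that this is unavoidable. A symmetric substitute needs several levels, with tolerances that double from one level to the next.

\begin{theorem}\label{th:lowsym}
Let $\kappa\ge8$, and let $(N,Q)$ be achievable for symmetric sets. For every integer $\ell\ge1$,
\[ N\le c_0\,4^\ell\omega T_0\qquad\Longrightarrow\qquad Q\ge c_0\,Q_0\,(N_0/N)^{1/\ell}. \]
\end{theorem}

\begin{proof}
Put $b=8N/M>1$. For small $c_0$ the hypothesis gives $100\cdot4^{-\ell}b\le\omega$. Let $K=\lfloor(\nu/(2b))^{1/\ell}\rfloor$, and note that $(\nu/(2b))^{1/\ell}\ge(N_0/N)^{1/\ell}/12800$. If $K\le1$, the claim follows from the second inequality of Theorem~\ref{th:lowgen}. So let $K\ge2$ and $\Lambda=K^{\ell/2}$.

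Introduce variables $a_{l,j}$ with a \emph{level} $l$ and a \emph{time} $j$. There is one variable $a_{0,0}$, and there are variables $a_{l,j}$ for $1\le l\le\ell$ and $1\le j\le K$. There is also a variable $s$. The orthonormal coordinates of $V$ are $s$ and $z_{l,j}=\lambda_la_{l,j}$, where
\[ \lambda_0=1/\Lambda,\qquad \lambda_l=K^{(l-1)/2}/\Lambda\quad(1\le l\le\ell). \]
The component $V_j$ carries the coordinates of time $j$, and $V_K$ also carries $s$. If $m_l$ is the number of variables of level $l$, then
\begin{equation}\label{eq:weights}
m_l\lambda_l^2=\lambda_{l+1}^2\qquad(0\le l<\ell).
\end{equation}
With $r_l=2^{l-\ell}$, let $\Z$ be the symmetric polyhedron defined by
\begin{equation}\label{eq:symladder}
|a_{0,0}-s|\le r_0,\qquad |a_{l,i}-a_{l+1,j}|\le r_l\quad(0\le l<\ell,\ i<j),\qquad |a_{\ell,j}|\le1 .
\end{equation}

We show that $\Z$ is a ladder. Given $z\in\Z$ and $k<K$, form $z'$ as follows. Clip each $a_{l,i}$ with $i\le k$ to $[-r_l,r_l]$, and set $s$ and all variables of time greater than $k$ to zero.

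To see that $z'\in\Z$, note that the first and last constraints in \eqref{eq:symladder} clearly hold. A middle constraint with $j>k$ holds because $a'_{l+1,j}=0$ and $|a'_{l,i}|\le r_l$. Now let $j\le k$. If $|a_{l,i}|\le r_l$, then $|a_{l+1,j}|\le2r_l=r_{l+1}$, and neither variable is changed. If $a_{l,i}>r_l$, then $a_{l+1,j}>0$. So $a'_{l,i}=r_l$ and $a'_{l+1,j}\in[0,2r_l]$, and the constraint holds. The case $a_{l,i}<-r_l$ is symmetric.

To bound the displacement, note that variables of level $\ell$ and time at most $k$ are not changed. For $l<\ell$ and $i\le k$, the constraint linking $a_{l,i}$ to $a_{l+1,k+1}$ shows that clipping moves $a_{l,i}$ by at most $|a_{l+1,k+1}|$. By \eqref{eq:weights},
\[ \|P_kz-z'\|^2\le\sum_{l=0}^{\ell-1}m_l\lambda_l^2\,a_{l+1,k+1}^2=\sum_{l=1}^{\ell}z_{l,k+1}^2 . \]
The right side is at most the squared norm of the $V_{k+1}$-component of $z$, as required.

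Let $u$ and $v$ be the coordinate vectors of $z_{0,0}$ and $s$. On $\Z$ we have $|\ip{\Lambda u-v}z|=|a_{0,0}-s|\le2^{-\ell}$. The point with $s=1$ and all $a_{l,j}=1$ lies in $\Z$, and its squared norm is $1+K^{-\ell}(1+K+\dots+K^\ell)\le3$. Condition \eqref{eq:bcond} holds with $r=2^{-\ell}$, because $2K^\ell b\le\nu$ and $100\cdot4^{-\ell}b\le\omega$. Proposition~\ref{prop:master} gives $Q>\kappa KM/64$, which implies the claim.
\end{proof}

\subsection{Total number of samples}

\begin{corollary}\label{cor:total}
Let $\kappa\ge8$. The least value of $N+Q$ over achievable pairs is, up to universal constants,
\[ T_0\big(\kappa+\min\{\omega,\nu\}+\sqrt{\kappa\nu}\big). \]
If $L=\sqrt{\log_2(B/G)}\ge1$, the least value over pairs achievable for symmetric sets is at most
\[ C(\omega+\kappa L)\,4^L\,T_0 . \]
If moreover $1\le\omega\le4^L$, it is at least $c_0\min\{\omega,\kappa\}\,4^L\,T_0$. The upper bounds hold for all $\kappa\ge1$.
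\end{corollary}

\begin{proof}
The first claim follows from Theorems~\ref{th:upgen} and \ref{th:lowgen} and from $N+Q\ge2\sqrt{NQ}$. For symmetric sets note that $\nu=4^{L^2}$. Theorem~\ref{th:upsym} with $\ell=\lceil L\rceil$ gives the upper bound, since $\nu^{1/\ell}\le4^L$. For the lower bound apply Theorem~\ref{th:lowsym} with $\ell=\lfloor L\rfloor\ge L/2$ and $c_0\le1$. Either $N>c_0\,4^{L-1}\omega T_0$, or $Q\ge c_0Q_0(\nu/(4^\ell\omega))^{1/\ell}\ge c_0Q_04^L/64$.
\end{proof}

The lower bounds concern methods that work in every dimension, and the class defined by Assumptions~\ref{as:1}--\ref{as:3}. Stronger assumptions on the noise may allow fewer samples. In particular, when $M>1$ the objective samples in Proposition~\ref{prop:master} are unbiased, but they need not be subgradients of convex sample functions. When $M=1$ they are gradients of linear sample functions. The next result shows that the product law persists for isotropic Gaussian noise, with an explicit dependence on the dimension. It is proved in the Appendix.

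\begin{proposition}\label{prop:gauss}
Let $\kappa\ge16$, let $\Y$ be the unit ball of $\R^n$ with $n\ge2$, and let $K$ be an integer with
\[ 1\le K\le c_0\min\big\{n/N,\ \sqrt{n/\ln n}\big\}. \]
For every method with $N$ objective samples and $Q\le\kappa K/512$ constraint samples, there is a problem on which $\E[\err(\hat x)]>1/10$. Its sample functions are $\ip{\zeta-v}{x}$, with $\|v\|=1$ and $\zeta\sim N(0,I_n)$, and it satisfies Assumptions~\ref{as:1}--\ref{as:3} with $G=1$, $B^2=n$ and $W=4$.
\end{proposition}

For fixed $\kappa\ge16$ and $\epsilon=1/10$, the optimal total number of samples on these Gaussian problems therefore lies between $\Omega(\sqrt{n/\ln n})$ and $O(\sqrt n)$.

\section{Illustrative example: sparse SVM with overlapping groups}\label{sec:ex}
Consider minimizing the expected hinge loss with standard Gaussian features over
\[ \X=\Y\cap\X_1\cap\dots\cap\X_m . \]
Here $\Y$ is the Euclidean unit ball and $\X_1$ is the unit $\ell_1$ ball. Each other $\X_i$ is a ball of a group norm $\sum_{I}\|x_I\|$, where $I$ ranges over a partition of the coordinates that depends on $i$. Take $h(x,i)=\dist(x,\X_i)$ with $i$ uniform, so that $B_h=1$.

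Each $\Pi_{\X_i}(x)$ is obtained by shrinking the coordinates of $x$ toward zero. For $x\in\Y$, take in each coordinate the most shrunken of these $m$ values. The resulting point lies in $\X$, and its squared distance from $x$ is at most $\sum_i\dist^2(x,\X_i)$. So Assumption~\ref{as:3} holds with $\kappa=m$. By Example 2, we can take $G=1$, $B^2=n$ and $W=4\sqrt{2\ln(2n)}$.

For fixed $m$ and $\epsilon$, the bound of \citet{NecSin:22} requires of the order of $n$ samples. Since $\X$ is symmetric, Corollary~\ref{cor:total} shows that Algorithm 2 needs only
\[ O\Big(\frac1{\epsilon^2}\Big(\frac{\ln n}{\epsilon^2}+m\sqrt{\ln n}\Big)\,2^{\sqrt{2\log_2n}}\Big) \]
samples of both kinds together, which is $n^{o(1)}$. The algorithm is rotation equivariant. So the same bound holds when the sparsity is in an unknown orthonormal basis, where a mirror map adapted to $\X_1$ is not available in advance.

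\section*{Appendix}
\textit{Proof of Proposition~\ref{prop:gauss}.} Let $m_1,\dots,m_K$ be a uniformly random orthonormal system in $\R^n$. Write $x_j=\ip{m_j}x$ for $j\le K$, and $x_{K+1}=0$. With $\gamma=K^{-1/2}$, put
\[ \X=\Big\{\sum_{j=1}^Kp_jm_j:\ \gamma\ge p_1\ge\dots\ge p_K\ge0\Big\},\qquad v=\gamma\sum_{j=1}^Km_j . \]
Then $F(x)=-\ip vx$ and $F^*=-1$. The set $\X$ is the convex hull of the points $\gamma\sum_{j\le k}m_j$, $0\le k\le K$. So Doob's maximal inequality gives $\E\|\zeta\|_\X\le4$, and Assumption~\ref{as:2} holds with $W=4$. For $0\le i\le K$ define
\[ \varphi_i(x)=\min_{p\in\X}\Big\{\|x-p\|+\frac1K\sum_{j>i}p_j\Big\},\qquad H_i(x)=\Big(1-\frac i{2K}\Big)\varphi_i(x)-x_{i+1},\qquad H=\max_iH_i . \]
For $p\in\X$ we have $\varphi_i(p)\le p_{i+1}$, so $H_i\le0$ on $\X$. Also $H_K=\frac12\dist(\cdot,\X)$, and $H$ is convex and $2$-Lipschitz. Thus $h(x,\xi)=\xi H(x)$, where $\xi\in\{0,1\}$ equals $1$ with probability $16/\kappa$, satisfies Assumption~\ref{as:3}. The oracle returns the subgradient $0$ if $h(x,\xi)=0$. Otherwise it returns a subgradient of the first maximal piece $H_i$.

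For $k<K$, let $\X_k=\X\cap\operatorname{span}\{m_1,\dots,m_k\}$, and let $x^\perp$ be the component of $x$ orthogonal to this span. Call $x$ \emph{$k$-blind} if $|x_j|\le\|x^\perp\|/(4K)$ for all $j>k$. We claim that the answer at a $k$-blind point depends only on $x$, $\xi$ and $m_1,\dots,m_{k+1}$.

Indeed, let $p\in\X$, and let $p'\in\X_k$ be its truncation. Convexity of the norm and $\|x-p'\|\ge\|x^\perp\|$ give
\[ \|x-p\|\ge\|x-p'\|-\frac1{4K}\sum_{j>k}p_j . \]
So for $i\le k$ the minimum defining $\varphi_i(x)$ is attained at some $p\in\X_k$. If $x\notin\X$, the smooth function $\|\cdot-p\|$ plus a constant touches $\varphi_i$ from above at $x$, and hence $\nabla\varphi_i(x)=(x-p)/\|x-p\|$. For $i>k$ we have $\varphi_i(x)\le d:=\dist(x,\X_k)=\varphi_k(x)$, with $d\ge\|x^\perp\|$. Therefore
\[ H_i(x)\le\Big(1-\frac{k+1}{2K}\Big)d+\frac d{4K}=\Big(1-\frac k{2K}\Big)d-\frac d{4K}\le H_k(x). \]
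So the first maximal piece has index at most $k$, which proves the claim.

The objective samples do not depend on the query points, so we give all of them to the method at the start. Their negated mean is $y=v+g/\sqrt N$ with $g\sim N(0,I_n)$. Their deviations from the mean are independent of $(y,m_1,\dots,m_K)$ and can be treated as internal randomness.

Consider the simulated run in which, after $k<K$ samples with $\xi=1$, the next such sample is answered from $m_1,\dots,m_{k+1}$ by the formulas valid at $k$-blind points. Let $x^{(k)}$ be the point of that sample, or the output if there is no such sample. It is a function of $y,m_1,\dots,m_k$ and of independent randomness.

For small $c_0$ the dimension $n$ is large. Then, with probability at least $15/16$, all $|\ip{m_j}g|$ are at most $3\sqrt{\ln n}$, and the component of $g$ orthogonal to $m_1,\dots,m_K$ has norm at least $\sqrt n/2$. Let $\hat y_k$ be the normalized component of $y$ orthogonal to $m_1,\dots,m_k$. On this event, for $j>k$ and small $c_0$,
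\[ |\ip{m_j}{\hat y_k}|\le2\sqrt{\frac N{nK}}+6\sqrt{\frac{\ln n}n}\le\frac1{8K}. \]
Let $\hat u_k$ be the normalized component of $x^{(k)}$ orthogonal to $y,m_1,\dots,m_k$, or $0$ if this component vanishes. Given these vectors, the law of $m_j$ is invariant under the rotations that fix them. Hence
\[ \mathbb P\big(|\ip{m_j}{\hat u_k}|>1/(8K)\big)\le2\exp\big(-(n-K)/(128K^2)\big). \]
The sum of these bounds over $k<j\le K$ is at most $1/16$ for small $c_0$. The component $(x^{(k)})^\perp$ lies in the span of $\hat y_k$ and $\hat u_k$. So, with probability at least $7/8$, every $x^{(k)}$ is $k$-blind. Then the simulated and true runs coincide as long as fewer than $K$ samples have had $\xi=1$.

The expected number of samples with $\xi=1$ is at most $16Q/\kappa\le K/32$. Thus, with probability at least $3/4$, the output is $k$-blind for some $k\le K/4$. In that case $\ip v{\hat x}\le\sqrt{k/K}+\gamma/4\le3/4$, and $\err(\hat x)\ge1/4$. Hence $\E[\err(\hat x)]\ge3/16$ on average over $m_1,\dots,m_K$, and so for some fixed choice of them. \qed

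\begin{thebibliography}{99}

\bibitem[Arjevani et al.(2023)]{Arj:23}
Y. Arjevani, Y. Carmon, J.C. Duchi, D.J. Foster, N. Srebro and B. Woodworth, \textit{Lower bounds for non-convex stochastic optimization}, Mathematical Programming, 199, 2023.

\bibitem[Carmon et al.(2020)]{CarDuc:20}
Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, \textit{Lower bounds for finding stationary points I}, Mathematical Programming, 184, 2020.

\bibitem[Chakraborty and Nedi\'c(2026)]{ChaNed:26}
A. Chakraborty and A. Nedi\'c, \textit{Randomized feasibility methods for constrained optimization with adaptive step sizes}, arXiv:2601.20076, 2026.

\bibitem[Chandrasekaran and Jordan(2013)]{ChaJor:13}
V. Chandrasekaran and M.I. Jordan, \textit{Computational and statistical tradeoffs via convex relaxation}, Proceedings of the National Academy of Sciences, 110(13), 2013.

\bibitem[Cheng et al.(2019)]{CheLev:19}
C. Cheng, D. Levy and J.C. Duchi, \textit{Geometry, computation, and optimality in stochastic optimization}, arXiv:1909.10455, 2019.

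\bibitem[Cotter et al.(2016)]{Cot:16}
A. Cotter, M. Gupta and J. Pfeifer, \textit{A light touch for heavily constrained SGD}, Conference on Learning Theory, 2016.

\bibitem[Lan(2016)]{Lan:16}
G. Lan, \textit{Gradient sliding for composite optimization}, Mathematical Programming, 159, 2016.

\bibitem[Ledoux and Talagrand(1991)]{LedTal:91}
M. Ledoux and M. Talagrand, \textit{Probability in Banach Spaces}, Springer, 1991.

\bibitem[Mahdavi et al.(2012)]{Mah:12}
M. Mahdavi, T. Yang, R. Jin, S. Zhu and J. Yi, \textit{Stochastic gradient descent with only one projection}, Advances in Neural Information Processing Systems, 2012.

\bibitem[Marsden et al.(2025)]{Mar:25}
A. Marsden, L. O'Carroll, A. Sidford and C. Zhang, \textit{Isotropic noise in stochastic and quantum convex optimization}, arXiv:2510.20745, 2025.

\bibitem[Necoara and Singh(2022)]{NecSin:22}
I. Necoara and N.K. Singh, \textit{Stochastic subgradient for composite convex optimization with functional constraints}, Journal of Machine Learning Research, 23(265), 2022. Numbering follows the corrected arXiv version, \textit{Stochastic subgradient projection methods for composite optimization with functional constraints}.

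\bibitem[Nedi\'c(2011)]{Ned:11}
A. Nedi\'c, \textit{Random algorithms for convex minimization problems}, Mathematical Programming, 129(2), 2011.

\bibitem[Nedi\'c and Necoara(2019)]{NedNec:19}
A. Nedi\'c and I. Necoara, \textit{Random minibatch subgradient algorithms for convex problems with functional constraints}, Applied Mathematics and Optimization, 80(3), 2019.

\bibitem[Nemirovski et al.(2009)]{NemJud:09}
A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro, \textit{Robust stochastic approximation approach to stochastic programming}, SIAM Journal on Optimization, 19(4), 2009.

\bibitem[Nemirovski and Yudin(1983)]{NemYud:83}
A. Nemirovski and D.B. Yudin, \textit{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem[Oymak et al.(2018)]{OymRec:18}
S. Oymak, B. Recht and M. Soltanolkotabi, \textit{Sharp time--data tradeoffs for linear inverse problems}, IEEE Transactions on Information Theory, 64(6), 2018.

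\bibitem[Patrascu and Necoara(2018)]{PatNec:18}
A. Patrascu and I. Necoara, \textit{Nonasymptotic convergence of stochastic proximal point methods for constrained convex optimization}, Journal of Machine Learning Research, 18(198), 2018.

\bibitem[Polyak(1969)]{Pol:69}
B.T. Polyak, \textit{Minimization of unsmooth functionals}, USSR Computational Mathematics and Mathematical Physics, 9(3), 1969.

\bibitem[Polyak(2001)]{Pol:01}
B.T. Polyak, \textit{Random algorithms for solving convex inequalities}, Studies in Computational Mathematics, 8, 2001.

\bibitem[Talwar et al.(2014)]{TalTha:14}
K. Talwar, A. Thakurta and L. Zhang, \textit{Private empirical risk minimization beyond the worst case: the effect of the constraint set geometry}, arXiv:1411.5417, 2014.

\bibitem[Wang and Bertsekas(2016)]{WanBer:16}
M. Wang and D.P. Bertsekas, \textit{Stochastic first-order methods with random constraint projection}, SIAM Journal on Optimization, 26(1), 2016.

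\bibitem[Woodworth and Srebro(2016)]{WooSre:16}
B. Woodworth and N. Srebro, \textit{Tight complexity bounds for optimizing composite objectives}, Advances in Neural Information Processing Systems, 2016.

\end{thebibliography}
\end{document}
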